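# How Greedy Should the Teacher Be? Tight Bounds for Loss-Guided Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Teacher guided training (Zaheer et al., 2022) trains a student on examples where it disagrees with its teacher. Its analysis charges a Wasserstein penalty for the resulting distribution shift, or removes that penalty with importance weights. We ask how strongly the teacher should favor disagreement, and whether either correction is needed. For kernel students with squared loss, we show that drawing examples in proportion to the current loss needs neither. Outside a number of rounds linear in the effective dimension, the population risk is controlled by the *unweighted* training loss and the student's norm. The bound has no logarithmic factor, and it holds for every teacher and every training algorithm. We also determine the cost of sampling in proportion to any power $\beta>0$ of the loss. At accuracy $\mu$ and effective dimension $k$, the worst-case number of inaccurate rounds for an interpolating student is $\Theta_\beta(k\mu^{-\rho})$, where $\rho=\max\{\frac{1-\beta}{1+\beta},\frac{\beta-1}{2}\}$. Thus $\beta=1$ is the only exponent without a polynomial overhead.

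## 1 Introduction

Distillation transfers the predictions of a large teacher to a compact student. Since the teacher can label any input, the training inputs can be chosen. The teacher guided training (TGT) framework of Zaheer et al. (2022) chooses them by searching the latent space of a generator for disagreement between the two models.

Three degrees of greed appear in that paper. Random perturbation ignores the student. The stated search objective maximizes the loss. A variance calculation in their Appendix C.3 suggests the data distribution tilted by the loss. However, their bounds treat the generated examples as i.i.d. and pay the Wasserstein distance between the sampling and data distributions. This distance can stay of constant order even with a perfect generator, because a good student's errors may lie in a small region. Their importance-weighted alternative requires densities that are usually unknown.

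In this work, we analyze the interactive process itself. In each round the student is refitted in an arbitrary way, and one new example is drawn in proportion to a power of its current loss. We ask which power is best, and how it compares with a design computed from full knowledge of the student's features.

The paper makes three contributions.

1. We prove a generalization bound for loss-proportional sampling that has no importance weights and no penalty for the tilt (Theorem 3.2). It matches the order of the best known designs for kernel approximation, although the sampler never sees the kernel.
2. We show that with latent dimension $d$ and reconstruction error $\epsilon$, interpolating students with Lipschitz features reach root-mean-square error $O\big(n^{-1/2}(n^{-1/d}+\epsilon)\big)$ in most of the first $n$ rounds (Corollary 3.7).
3. We give matching upper and lower bounds for every exponent $\beta>0$ (Theorem 3.8). Every $\beta\ne1$ is polynomially worse, even for the minimum-norm student (Proposition 3.9).

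## 2 Related Work

**Using the features.** Independent sampling from leverage scores gives accurate weighted least squares with $O(k\log k)$ points, where $k$ is the dimension or effective dimension (Cohen and Migliorati, 2017; Krieg and Ullrich, 2021a). Dolbeault, Krieg and Ullrich (2023) removed the logarithm for kernel approximation using the solution of the Kadison–Singer problem. Chkifa, Dolbeault, Krieg and Ullrich (2026) gave a constructive version with small constants, including equal-weight results in finite dimension. They use the barrier method of Batson, Spielman and Srivastava (2012). These methods, like randomly pivoted Cholesky (see Epperly, 2026), compute their sampling rule from the kernel. We obtain the same order, with much larger constants, from a rule that sees one error function per round, possibly chosen by an adversary.

**Using the loss.** Sampling by a power of the error is common in experience replay (Schaul et al., 2016) and in neural PDE solvers (Wu et al., 2023). The closest approximation theory concerns $f$-greedy kernel interpolation, which selects the largest residual. It gains a factor $n^{-1/2}$ in uniform error bounds (Wenzel, Santin and Haasdonk, 2023; Haasdonk et al., 2026). That analysis uses the orthogonality of minimum-norm interpolation, which a general student lacks.

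**Using an arbitrary learner.** Dasgupta et al. (2019) study teaching a black-box classifier, and Angluin and Dohrn (2017) study learning from random counterexamples. Closest to our proof, Block, Rakhlin and Shetty (2024) analyze empirical risk minimization on adaptively chosen smooth data. They combine a pointwise counting argument, related to that of Xie et al. (2023), with a comparison between the data and a tangent sequence. We follow this outline, in which their two steps incur logarithmic factors. To avoid them, we compare all future students with the data at once, by tracking a random signed sum of their errors. This step uses the perceptron potential (Novikoff, 1962) and the encoding of an online learner by its mistakes (Ben-David, Pál and Shalev-Shwartz, 2009).

## 3 Loss-Guided Training

Section 3.1 fixes the model and Section 3.2 states the main bound. Section 3.3 treats the latent space, and Section 3.4 compares exponents. Proofs are in Appendices A and B.

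### 3.1 Problem setup

Let $\mathcal D$ be a distribution on a standard Borel space $\mathcal X$, and let $X\sim\mathcal D$. The **teacher** is any square-integrable $h:\mathcal X\to\mathbb R^K$. A **student** is $f_w(x)=\Phi(x)w$. Here $w$ lies in a real separable Hilbert space $\mathcal H$, and $\Phi(x):\mathcal H\to\mathbb R^K$ is linear and measurable in $x$, with $\mathbb E\|\Phi(X)\|_{\rm HS}^2<\infty$. The teacher need not be of this form.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb E\,\Phi(X)^*\Phi(X)$. Define the loss, risk and effective dimension by
$$
\ell_f(x)=\|f(x)-h(x)\|^2,\qquad R(f)=\mathbb E\,\ell_f(X),\qquad d_{\rm eff}(\mu)=\sum_i\frac{\lambda_i}{\lambda_i+\mu}.
$$

In round $t=1,2,\dots$, the student presents $f_t=f_{w_t}$. A point $x_t$ is then drawn from a distribution $Q_t$, and $(x_t,h(x_t))$ joins the training set. Both $w_t$ and $Q_t$ may depend on the past, on $h$ and on auxiliary randomness in any measurable way. Write $\ell_t=\ell_{f_t}$ and $R_t=R(f_t)$. Let $\widehat R_t$ be the plain average of $\ell_t(x_s)$ over $s<t$, with $\widehat R_1=0$.

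The **tilted distribution** $\mathcal D_t$ has density $\ell_t/R_t$ with respect to $\mathcal D$. *Proportional sampling* means $Q_t=\mathcal D_t$. When $R_t=0$, all our sampling rules draw from $\mathcal D$. We also allow rough approximations of the tilt.

**Definition 3.1.** Let $0<\alpha\le1\le\theta$. Round $t$ is *$(\alpha,\theta)$-guided* if there is a probability measure $Q_t'$, determined before $x_t$ is drawn, with $\alpha Q_t'\le Q_t$ and $Q_t'\le\theta\mathcal D_t$.

Proportional sampling is $(1,1)$-guided, and its equal mixture with any other distribution is $(\frac12,1)$-guided. Any $Q_t$ within total variation $1-\alpha$ of $\mathcal D_t$ is $(\alpha,1/\alpha)$-guided: take for $Q_t'$ their normalized common part.

We count training examples throughout. The computation needed to draw from $Q_t$ is not counted.

### 3.2 Generalization without importance weights

**Theorem 3.2.** *There is a universal constant $C$ with the following property. Fix $\mu>0$, $\delta\in(0,1)$, $0<\alpha\le1\le\theta$, and an integer*
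$$
m\ge C\big(\theta(d_{\rm eff}(\mu)+1)+\log(1/\delta)\big).
$$
*With probability at least $1-\delta$, all but at most $2m/\alpha$ of the $(\alpha,\theta)$-guided rounds in the entire infinite run satisfy*
$$
R_t\le\max\Big\{\frac{C\theta}{m}\sum_{s<t}\ell_t(x_s),\ \ \mu\|w_t\|^2\Big\}.\tag{1}
$$

In particular, under proportional sampling, a student that fits its examples with norm at most one has risk above $\mu$ in only $O(d_{\rm eff}(\mu)+1)$ rounds in expectation. Neither the loss nor the features need be bounded. For a fixed budget, the theorem takes the following form, with $C'=160C$.

**Corollary 3.3.** *Use proportional sampling. Let $n\ge C'(1+\log(1/\delta))$ and $N=\lfloor n/C'\rfloor$. With probability at least $1-\delta$, at least $9n/10$ of the rounds $t\le n$ satisfy*
$$
R_t\le C'\widehat R_t+\frac{\|w_t\|^2}{N}\sum_{i>N}\lambda_i.\tag{2}
$$

If $\lambda_i\asymp i^{-2s}$ with $s>1/2$, the last term has order $\|w_t\|^2n^{-2s}$. For fixed $K$, no sampler does better against arbitrary interpolating students. Indeed, for $h=0$, the Courant–Fischer theorem gives a unit-norm interpolant with $R_t\ge\lambda_{K(t-1)+1}$ in every round.

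The same rate holds for nonlinear classes that are well approximated by subspaces.

**Corollary 3.4.** *Let $\mathcal F$ be a countable class in the unit ball of $L^2(\mathcal D;\mathbb R^K)$, and let $s>1/2$. Suppose that, for each $j\ge1$, all of $\mathcal F$ lies within distance $j^{-s}$ of a subspace $V_j$ of dimension at most $j$. Then Corollary 3.3 holds for arbitrary students $f_t\in\mathcal F$, with (2) replaced by $R_t\le C'\widehat R_t+O_s(n^{-2s})$.*

**Remark 3.5.** Take $h=0$ and $K=1$. Let the student present a unit-norm interpolant of risk above $\mu$ whenever one exists. Theorem 3.2 yields $O(d_{\rm eff}(\mu)+1)$ points after which none exists. This recovers the sampling bound of Dolbeault, Krieg and Ullrich (2023) without Kadison–Singer or barrier functions.

Our proof gives $C=2^{33}$, which we have not optimized. For the minimum-norm student, a separate argument gives small constants, with a log-determinant in place of $d_{\rm eff}$.

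**Proposition 3.6.** *Let $K=1$ and $h=f_{w^*}$ with $\|w^*\|\le1$. Under proportional sampling and minimum-norm interpolation,*
$$
\Pr\Big[\min_{t\le n}R_t>\mu\Big]\le\frac{n!}{n^n}\det(I+\Sigma/\mu)\le \sqrt n\,e^{1-n}\det(I+\Sigma/\mu).
$$

### 3.3 Value of the latent space

Let $\mathcal X=\mathbb R^D$. Suppose that a measurable encoder $\mathsf{Enc}:\mathcal X\to[0,1]^d$ and a decoder $\mathsf{Dec}$ satisfy
$$
\mathbb E\|\mathsf{Dec}(\mathsf{Enc}(X))-X\|^2\le\epsilon^2,\qquad\|\mathsf{Dec}(z)-\mathsf{Dec}(z')\|\le L_1\|z-z'\|_\infty.
$$
Suppose also that $\|\Phi(x)-\Phi(x')\|_{\rm HS}\le L_2\|x-x'\|$.

**Corollary 3.7.** *If $N\ge K$, then Corollary 3.3 holds with (2) replaced by*
$$
R_t\le C'\widehat R_t+\frac{L_2^2\|w_t\|^2}{N}\Big(L_1(K/N)^{1/d}+\epsilon\Big)^2.
$$

Interpolating students of bounded norm therefore have $\sqrt{R_t}=O\big(n^{-1/2}(n^{-1/d}+\epsilon)\big)$ in most rounds. The expression $n^{-1/d}+\epsilon$ also appears in Theorem 3.1 of Zaheer et al., which covers the larger class of all Lipschitz students.

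Sampling from $\mathcal D$ cannot give our rate, even within our class. Take $\Phi(x)=h(x)=x$ and $X\sim\mathrm{Bernoulli}(1/(2n))$, so that $d=1$ and $\epsilon=0$. With probability at least $1/2$, the minimum-norm student has risk $1/(2n)$ throughout the first $n$ rounds.

If the sampler tilts a generator's distribution instead of $\mathcal D$, our results bound the risk under that distribution. The generator's own error remains, but the tilt adds no further penalty.

### 3.4 The price of too little or too much greed

For $0<\beta<\infty$, let *$\beta$-sampling* draw $x_t$ with density proportional to $\ell_t^\beta$ with respect to $\mathcal D$. Let $\beta=0$ denote sampling from $\mathcal D$, and let $\beta=\infty$ denote selecting a point of maximal loss.

Consider all instances with $K=1$, $\sup_x\|\Phi(x)\|\le1$, $d_{\rm eff}(\mu)\le k$, and $h=f_{w^*}$ for some $\|w^*\|\le1$. Consider all students with $\|w_t\|\le1$ and $\widehat R_t=0$ in every round. Let $M_\beta(k,\mu)$ be the supremum, over these instances and students, of the expected number of rounds with $R_t>\mu$. Since $d_{\rm eff}(\mu)\le1/\mu$ here, only $k\lesssim1/\mu$ is of interest.

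**Theorem 3.8.** *Let $24\le k\le1/(2\mu)$. For $0<\beta<\infty$,*
$$
M_\beta(k,\mu)=\Theta_\beta\big(k\,\mu^{-\rho(\beta)}\big),\qquad
\rho(\beta)=\begin{cases}\dfrac{1-\beta}{1+\beta},&\beta\le1,\\[2mm]\dfrac{\beta-1}{2},&\beta\ge1.\end{cases}
$$
*Moreover, $M_\infty(k,\mu)=\infty$. In the lower bounds, the inaccurate rounds form an initial segment of the stated length with probability at least $1/2$, so selecting the best iterate does not help.*

For $\beta<1$, the sampler wastes examples on small errors that are widespread. For $\beta>1$, it wastes them on large errors that are too rare to matter. Both failures also occur without an adversarial student.

**Proposition 3.9.** *Let $\beta\in[0,\infty]$ and $\mu\le1/16$. There is an instance as above with $d_{\rm eff}(\mu)\le12$ on which, with probability at least $3/4$, the minimum-norm student has $R_t>\mu$ for all*
$$
t\le\tfrac14(16\mu)^{-|\beta-1|/(\beta+1)}.
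$$
*For $\beta=\infty$, the fraction is read as $1$.*

On these instances, proportional sampling has $O(1)$ inaccurate rounds in expectation. The examples for both results have $\mathcal D$ uniform on $[0,1]$. A lower bound on the data density, as imposed in the TGT search objective, therefore does not repair maximization.

## 4 Conclusion and Future Directions

Sampling in proportion to the current loss lets any well-fitting kernel student of bounded norm attain the rates of the best known designs, without reweighting. No other power of the loss has this guarantee. These results are theoretical and worst-case. We have not shown that a few steps of latent gradient ascent satisfy Definition 3.1. Finding efficient samplers that do, and reducing the constant in Theorem 3.2, are natural next steps.

## A Deferred proofs from Section 3

### A.1 Proof of Theorem 3.2

Take $C=2^{33}$. Call a round *bad* if it is guided and violates (1). This is determined before $x_t$ is drawn. We apply Lemma B.3 to a subsequence of the bad rounds.

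**Absorbing the teacher.** Put $\hat h=h/\|h\|_{L^2}$. If $\|h\|_{L^2}=0$, put $\hat h=0$; the identities below then hold off a fixed null set, which the selected points avoid. Define
$$
b=\mathbb E\,\Phi(X)^*\hat h(X),\qquad\Phi^\perp(x)w=\Phi(x)w-\langle b,w\rangle\hat h(x).
$$
The second-moment operator of $\Phi^\perp$ is $\Sigma^\perp=\Sigma-bb^*\preceq\Sigma$. With $c_t=\langle b,w_t\rangle-\|h\|_{L^2}$, we have the orthogonal decomposition
$$
f_t-h=\Phi^\perp w_t+c_t\hat h,\qquad R_t=\langle w_t,\Sigma^\perp w_t\rangle+c_t^2.
$$
On $\mathcal H\oplus\mathbb R$, define
$$
\Psi(x)(v,c)=\sqrt{2\theta}\,\Big(\Phi^\perp(x)(\Sigma^\perp+\mu I)^{-1/2}v+c\,\hat h(x)\Big).
$$
Monotonicity of eigenvalues gives $\mathbb E\|\Psi(X)\|_{\rm HS}^2\le k:=2\theta(d_{\rm eff}(\mu)+1)$. Note that $m\ge2^{32}k$.

In a bad round, set
$$
a_t=\big((\Sigma^\perp+\mu I)^{1/2}w_t,\ c_t\big)\big/\sqrt{2R_t}.
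$$
Since $R_t>\mu\|w_t\|^2$,
$$
\|a_t\|^2=\frac{R_t+\mu\|w_t\|^2}{2R_t}\le1,\qquad\frac{dQ_t'}{d\mathcal D}(x)\le\frac{\theta\ell_t(x)}{R_t}=\|\Psi(x)a_t\|^2.\tag{3}
$$

**Selecting rounds.** In each bad round, toss an independent coin with heads probability $\alpha$. On heads, call the round *selected* and draw $x_t$ from $Q_t'$. On tails, draw it from $(Q_t-\alpha Q_t')/(1-\alpha)$. This leaves the law of the process unchanged. By Chernoff's bound, the first $\lceil2m/\alpha\rceil$ coins contain fewer than $m$ heads with probability at most $e^{-m/4}$.

Fix a horizon $n$. Replace the rounds after $n$ by dummy selected rounds that use one fixed vector and density satisfying the hypotheses of Lemma B.3. (If there is no such pair, there are no bad rounds.) Let $t_1<\dots<t_m$ be the first $m$ selected rounds. Selection precedes the draw, so by (3) the sequence $(a_{t_i},x_{t_i})$ satisfies those hypotheses.

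If $t_m\le n$, each of these rounds violates (1). Hence
$$
\sum_{i<j}\|\Psi(x_{t_i})a_{t_j}\|^2\le\sum_{j=1}^m\frac{\theta}{R_{t_j}}\sum_{s<t_j}\ell_{t_j}(x_s)<\frac{m^2}{C}.
$$
Lemma B.3 gives $\Pr[t_m\le n]\le4e^{-m/1024}$. Letting $n\to\infty$, the probability of more than $2m/\alpha$ bad rounds is at most $4e^{-m/1024}+e^{-m/4}\le\delta$. ∎

### A.2 Proofs of the corollaries

**Corollary 3.3.** Put $\mu=N^{-1}\sum_{i>N}\lambda_i$, so that $d_{\rm eff}(\mu)\le2N$. Apply Theorem 3.2 with $\alpha=\theta=1$ and
$$
m=\lfloor n/20\rfloor\ge n/40\ge C(2N+1+\log(1/\delta)).
$$
If the tail sum is zero, apply the theorem for positive $\mu$ and let $\mu\downarrow0$. The sets of bad rounds increase to the set for $\mu=0$. ∎

**Corollary 3.4.** We use the dyadic embedding into a kernel class found in Krieg and Ullrich (2021b) and Dolbeault, Krieg and Ullrich (2023). Let $U_i=V_N+V_{2N}+\dots+V_{2^iN}$, $W_0=U_0$ and $W_i=U_i\ominus U_{i-1}$. Then $\dim W_0\le N$ and $\dim W_i\le2^{i+1}N$. Each $f\in\mathcal F$ is the sum of its components in the $W_i$. For $i\ge1$, its component in $W_i$ has norm at most $(2^{i-1}N)^{-s}$.

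Take as features orthonormal bases of the $W_i$, multiplied by $\sigma_0=1$ and by $\sigma_i=N^{-s}2^{-i(s+1/2)/2}$ for $i\ge1$. Each $f\in\mathcal F$ equals some $f_w$ almost everywhere, and
$$
\|w\|^2\le1+4^s\sum_{i\ge1}2^{-i(s-1/2)}=O_s(1),\qquad
\sum_{j>N}\lambda_j\le\sum_{i\ge1}2^{i+1}N\sigma_i^2=O_s(N^{1-2s}).
$$
By countability, these equalities hold off a single null set, which is almost surely never sampled. Apply Corollary 3.3. ∎

**Corollary 3.7.** Divide $[0,1]^d$ into $j^d$ equal cubes, where $j=\lfloor(N/K)^{1/d}\rfloor$. Let $c(x)$ be the center of the cube containing $\mathsf{Enc}(x)$. Then $\|\mathsf{Enc}(x)-c(x)\|_\infty\le1/(2j)\le(K/N)^{1/d}$.

Let $\Pi$ project onto the span of the ranges of $\Phi(\mathsf{Dec}(c))^*$ over all centers $c$. Its rank is at most $N$, and $\Phi(\mathsf{Dec}(c))(I-\Pi)=0$. Therefore
$$
\sum_{i>N}\lambda_i\le\mathbb E\|\Phi(X)(I-\Pi)\|_{\rm HS}^2\le L_2^2\,\mathbb E\|X-\mathsf{Dec}(c(X))\|^2\le L_2^2\big(\epsilon+L_1(K/N)^{1/d}\big)^2.
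$$
Substitute this into (2). ∎

### A.3 Proof of Proposition 3.6

We combine the product estimate of Wenzel, Santin and Haasdonk (2023) with a comparison to volume sampling, in the manner of Deshpande and Vempala (2006).

Write $\Phi(x)w=\langle w,\phi(x)\rangle$, and work on the event that $R_t>\mu$ for all $t\le n$. Let $\phi_t$ be the component of $\phi(x_t)$ orthogonal to $\phi(x_1),\dots,\phi(x_{t-1})$. The error $w^*-w_t$ is the corresponding component of $w^*$. Hence
$$
\ell_t(x_t)=\Delta_t\|\phi_t\|^2,\qquad\text{where }\Delta_t=\|w^*-w_t\|^2-\|w^*-w_{t+1}\|^2\ge0.
$$
Since $\sum_t\Delta_t\le1$, the AM–GM inequality gives $\prod_{t\le n}\ell_t(x_t)\le n^{-n}\det G$, where $G$ is the Gram matrix of $\phi(x_1),\dots,\phi(x_n)$.

On our event, the joint density of $(x_1,\dots,x_n)$ is therefore $\prod_t\ell_t(x_t)/R_t\le(n\mu)^{-n}\det G$. By the Cauchy–Binet formula in an eigenbasis of $\Sigma$ (see Belhadji et al., 2020),
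$$
\int\det G\,d\mathcal D^{\otimes n}=n!\sum_{|S|=n}\prod_{i\in S}\lambda_i\le n!\,\mu^n\det(I+\Sigma/\mu).
$$
Integrating proves the first inequality, and Stirling's bound gives the second. ∎

### A.4 Proof of Theorem 3.8

**Upper bound.** Put $\Lambda=4/\mu$ and $T=\Lambda^{\rho(\beta)}$. Consider a round with $R_t>\mu$, and let $g=\ell_t/R_t$. Then $0\le g\le\Lambda$ and $\mathbb Eg=1$. The sampling density is $q=g^\beta/Z$, where $Z=\mathbb Eg^\beta$.

Suppose $\beta\le1$. Then $\Lambda^{\beta-1}=T^{-(1+\beta)}$, and there are two cases.

- If $Z\le T^{-\beta}$, then $q\ge g\Lambda^{\beta-1}/Z\ge g/T$. The round is $(1/T,1)$-guided.
- If $Z>T^{-\beta}$, let $A=\{g^\beta\ge Z/2\}$. Then $Q_t(A)\ge1/2$. On $A$ we have $q\le g(Z/2)^{(\beta-1)/\beta}/Z\le2^{1/\beta-1}Tg$. With $Q_t'=Q_t(\cdot\mid A)$, the round is $(1/2,2^{1/\beta}T)$-guided.

Suppose $\beta\ge1$. Then $\Lambda^{\beta-1}=T^2$, and there are again two cases.

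- If $Z\ge T$, then $q\le Tg$. The round is $(1,T)$-guided.
- If $Z<T$, let $A=\{g\ge1/2\}$. Then $\mathcal D_t(A)\ge1/2$. On $A$ we have $q\ge2^{1-\beta}g/T$. With $Q_t'=\mathcal D_t(\cdot\mid A)$, the round is $(2^{-\beta}/T,2)$-guided.

Thus every round with $R_t>\mu$ is guided with one of two fixed pairs $(\alpha,\theta)$, each having $\theta/\alpha=O_\beta(T)$. It also violates (1), because its training loss is zero and $\|w_t\|\le1$. Apply Theorem 3.2 to each pair and integrate the tail bound. The expected number of such rounds is $O_\beta(kT)$.

**Lower bound.** Let $j,a,b$ be positive integers with $16j\mu\le1$, and let $\mathcal D$ be uniform on $[0,1]$. Choose disjoint intervals, called cells, and give each its own orthonormal vector $e_i$:

- $2a$ *broad* cells, each of length $1/(4a)$, with feature vector $\sqrt{16j\mu}\,e_i$;
- $b$ *narrow* cells, each of length $4j\mu/b$, with feature vector $e_i$.

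The feature vector is zero elsewhere. The total length is at most $3/4$. Also $\operatorname{tr}\Sigma=12j\mu$, so $d_{\rm eff}(\mu)\le12j$.

Take $j=\lfloor k/12\rfloor\ge2$, $h=0$ and $n=\lfloor\frac j2(16\mu)^{-\rho(\beta)}\rfloor\ge1$. For as long as possible, the student puts weight $1/\sqrt{2a}$ on each of $a$ unvisited broad cells and weight $1/\sqrt2$ on one unvisited narrow cell. Call such rounds *active*. Afterwards it outputs zero.

In an active round, the student interpolates and has norm one. Its loss is $8j\mu/a$ on a set of measure $1/4$, and $1/2$ on a set of measure $4j\mu/b$. Its risk $2j\mu(1/a+1/b)$ exceeds $\mu$ whenever $a=j$ or $b=j$.

For $\beta\le1$, take $a=n$ and $b=j$. An active round visits a narrow cell with probability at most
$$
\frac{4\mu\,2^{-\beta}}{\frac14(8j\mu/n)^\beta}=(16\mu)^{1-\beta}(n/j)^\beta.
$$
For $\beta\ge1$, take $a=j$ and $b=n$. An active round visits a broad cell with probability at most
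$$
\frac{\frac14(8\mu)^\beta}{(4j\mu/n)\,2^{-\beta}}=(16\mu)^{\beta-1}\,n/j.
$$
In either case, the expected number of these visits in active rounds up to time $n$ is at most $j/2$. By Markov's inequality, there are fewer than $j$ of them with probability at least $1/2$. On that event the first $n$ rounds are all active.

For $\beta=\infty$, take $a=j$ and any $b$. The broad loss $8\mu$ is below the narrow loss $1/2$. The first $b$ rounds therefore visit only narrow cells and are all active. ∎

### A.5 Proof of Proposition 3.9

Let $n$ be the integer part of the stated bound. We may assume $n\ge1$. Use the cells of Appendix A.4 with $j=1$. The teacher has weight $1/\sqrt{4a}$ on each broad cell and $1/\sqrt{2b}$ on each narrow cell, so its norm is one.

The minimum-norm student copies these weights on visited cells and is zero elsewhere. Its loss is $4\mu/a$ on unvisited broad cells and $1/(2b)$ on unvisited narrow cells. Its risk is at least $2\mu$ as long as one of the two types is entirely unvisited.

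For $\beta\le1$, take $a=n$ and $b=1$. At least $n$ broad cells stay unvisited during the first $n$ rounds. The narrow cell is therefore visited with probability at most
$$
n\cdot\frac{4\mu\,2^{-\beta}}{\frac14(4\mu/n)^\beta}=2^\beta(16\mu)^{1-\beta}n^{1+\beta}\le\tfrac14.
$$
For $1\le\beta<\infty$, take $a=1$ and $b=2n$. In the same way, a broad cell is visited with probability at most
$$
n\cdot\frac{\frac12(4\mu)^\beta}{2\mu(4n)^{-\beta}}=4(16\mu)^{\beta-1}n^{1+\beta}\le\tfrac14.
$$
For $\beta=\infty$, use the latter instance. No broad cell is visited, because $1/(4n)>4\mu$. ∎

## B Toolbox

The main tool is Lemma B.2. Its proof uses the following perceptron bound for a target that moves as a martingale.

**Lemma B.1.** *Let $u_s,u_s'$, for $s\le m$, be fixed vectors of norm at most one in a Hilbert space. Let $z_0=0,z_1,\dots,z_m$ be a square-integrable martingale in that space, and let $\gamma>0$. Start from $v_1=0$. If $|\langle z_s-v_s,u\rangle|\le\gamma$ for both $u\in\{u_s,u_s'\}$, set $v_{s+1}=v_s$. Otherwise, take the first violating $u$ and make the correction*
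$$
v_{s+1}=v_s+\gamma\operatorname{sign}(\langle z_s-v_s,u\rangle)\,u.
$$
*The expected number of corrections is at most $\mathbb E\|z_m\|^2/\gamma^2$.*

*Proof.* A correction gives $\|z_s-v_{s+1}\|^2\le\|z_s-v_s\|^2-\gamma^2$. Since $v_s$ is determined by $z_0,\dots,z_{s-1}$,
$$
\mathbb E\|z_s-v_s\|^2=\mathbb E\|z_{s-1}-v_s\|^2+\mathbb E\|z_s-z_{s-1}\|^2.
$$
Sum over $s$, using $z_0=v_1=0$ and $\sum_s\mathbb E\|z_s-z_{s-1}\|^2=\mathbb E\|z_m\|^2$. ∎

**Lemma B.2.** *Let $\psi$ map $\mathcal X$ into a separable Hilbert space, with $\mathbb E\|\psi(X)\|^2\le k$. Let $(\mathcal G_t)$ be a filtration. Suppose that $a_t$ is $\mathcal G_{t-1}$-measurable with $\|a_t\|\le1$, and that $x_t$ is $\mathcal G_t$-measurable. Suppose that, given $\mathcal G_{t-1}$, the point $x_t$ has a density $q_t(x)\le\langle a_t,\psi(x)\rangle^2$ with respect to $\mathcal D$. If $m\ge2^{32}k$, then*
$$
\Pr\Big[\sum_{1\le s<t\le m}\langle a_t,\psi(x_s)\rangle^2\le2^{-17}m^2\Big]\le2e^{-m/1024}.
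$$

Each $a_t$ is evaluated here only on points seen before it was chosen. The proof shows that if the sum were small, a rule with a short description could distinguish those points from fresh copies.

*Proof.* Call the event $E$. Define
$$
\tau(x)=\|\psi(x)\|^2+k,\qquad u(x)=\frac{\psi(x)}{\sqrt{\tau(x)}},\qquad N_s(x)=\sum_{t=s+1}^m\langle a_t,u(x)\rangle^2.
$$
Then $\|u(x)\|\le1$ and $\mathbb E\tau(X)\le2k$. Put $L=m/(16k)\ge2^{28}$ and $\gamma=\sqrt L/10$. Since $\tau\ge k$,
$$
\sum_sN_s(x_s)\le2^{-13}Lm\quad\text{on }E.\tag{4}
$$

Using fresh independent randomness, draw a copy $x_s'$ from $q_s$ for each $s$. Given $\mathcal G_m$, the copy $x_s'$ has density $q_s$. Given $\mathcal G_{s-1}$ and the earlier copies, $x_s$ and $x_s'$ are i.i.d.

**Step 1: later vectors are large on the copies.** Fix $x$. The indices $s$ with $N_s(x)\le L$ form a final segment of $\{1,\dots,m\}$. If this segment is nonempty and starts at $s_0$, then
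$$
\sum_s\langle a_s,u(x)\rangle^2\,\mathbf 1[N_s(x)\le L]=\langle a_{s_0},u(x)\rangle^2+N_{s_0}(x)\le1+L.
$$
Multiply by $\tau(x)$ and integrate. Since $q_s\le\tau\langle a_s,u\rangle^2$,
$$
\mathbb E\big[\#\{s:N_s(x_s')\le L\}\mid\mathcal G_m\big]\le2k(1+L)\le m/4.
$$
Let $E'$ be the event that $N_s(x_s')>L$ for at least $m/2$ indices. Markov's inequality gives $\Pr[E'\mid\mathcal G_m]\ge1/2$. Hence $\Pr[E]\le2\Pr[E\cap E']$.

**Step 2: tracking a signed sum.** Fix an outcome in $E\cap E'$, and write $u_s=u(x_s)$ and $u_s'=u(x_s')$. In this step, the only randomness is a sequence of independent uniform signs $\sigma_1,\dots,\sigma_m$. Put $g_s=\sum_{t>s}\sigma_ta_t$, and define
$$
G=\#\{s:|\langle g_s,u_s'\rangle|>5\gamma\},\qquad B=\#\{s:|\langle g_s,u_s\rangle|>\gamma\}.
$$
The variable $\langle g_s,u(x)\rangle$ has second moment $N_s(x)$ and fourth moment at most $3N_s(x)^2$. If $N_s(x)>L$, the Paley–Zygmund inequality shows that its square exceeds $L/4=25\gamma^2$ with probability at least $3/16$. Hence $\mathbb E_\sigma G\ge3m/32$. By Chebyshev's inequality and (4), $\mathbb E_\sigma B\le100\cdot2^{-13}m\le m/64$.

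For $s\ge1$, write $g_s=z_s^{(1)}-z_s^{(2)}$, where
$$
z_s^{(1)}=\sum_{t\le m}\sigma_ta_t,\qquad z_s^{(2)}=\sum_{t\le s}\sigma_ta_t.
$$
Started from zero at time zero, each sequence is a martingale in its own filtration, with final second moment at most $m$. Run Lemma B.1 on each, and let $y_s=v_s^{(1)}-v_s^{(2)}$.

Let $U$ count the times at which either run makes a correction. Then $\mathbb E_\sigma U\le200m/L$, so $2^{14}\,\mathbb E_\sigma U\le m/64$. Consequently, some choice of signs satisfies
$$
G-B-2^{14}U\ge m/16.
$$
Fix this choice. Since $G\le m$, it has $U\le2^{-14}m$.

At a time without a correction, $|\langle g_s-y_s,u\rangle|\le2\gamma$ for both $u\in\{u_s,u_s'\}$. At such a time, being counted in $G$ implies $|\langle y_s,u_s'\rangle|>3\gamma$. Likewise, $|\langle y_s,u_s\rangle|>3\gamma$ implies being counted in $B$. Each of the other $U$ times costs at most two. Thus
$$
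S:=\sum_{s=1}^m\Big(\mathbf 1\big[|\langle y_s,u_s'\rangle|>3\gamma\big]-\mathbf 1\big[|\langle y_s,u_s\rangle|>3\gamma\big]\Big)\ge G-B-2U\ge m/16.\tag{5}
$$

**Step 3: a union bound.** At each time $s$, each run adds one of the five vectors $0,\pm\gamma u_s,\pm\gamma u_s'$. Call the list of these choices a *code*. With $\eta=2^{-14}$, the number of codes having at most $\eta m$ correction times is at most
$$
\sum_{i\le\eta m}\binom mi24^i\le(24e/\eta)^{\eta m}\le e^{m/1024}.
$$

Now fix a code in advance and let the points be random. The code defines $y_s$ as a function of the pairs $(x_i,x_i')$ with $i<s$. Since $x_s$ and $x_s'$ are conditionally i.i.d., the summands of $S$ are martingale differences in $[-1,1]$. Azuma's inequality gives $\Pr[S\ge m/16]\le e^{-m/512}$.

By Step 2, every outcome in $E\cap E'$ satisfies (5) for one of these codes. Hence $\Pr[E\cap E']\le e^{-m/1024}$, and Step 1 completes the proof. ∎

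**Lemma B.3.** *In Lemma B.2, replace $\psi$ by linear maps $\Psi(x)$ into $\mathbb R^K$ with $\mathbb E\|\Psi(X)\|_{\rm HS}^2\le k$. Suppose that $q_t(x)\le\|\Psi(x)a_t\|^2$, and keep the other hypotheses. Then*
$$
\Pr\Big[\sum_{1\le s<t\le m}\|\Psi(x_s)a_t\|^2\le2^{-20}m^2\Big]\le4e^{-m/1024}.
$$

*Proof.* Give $\mathcal X\times\{\pm1\}^K$ the product of $\mathcal D$ and the uniform measure. Define $\psi(x,\xi)=\Psi(x)^*\xi$, so that $\mathbb E\|\psi\|^2\le k$.

Let $e_s$ be the unit vector in the direction of $\Psi(x_s)a_s$, which is almost surely nonzero. Using fresh randomness, draw $\xi_s$ with density $\langle e_s,\xi\rangle^2$ relative to the uniform measure. The conditional density of $(x_s,\xi_s)$ given the past is
$$
q_s(x)\,\frac{\langle\Psi(x)a_s,\xi\rangle^2}{\|\Psi(x)a_s\|^2}\le\langle a_s,\psi(x,\xi)\rangle^2.
$$
Lemma B.2 therefore applies to the extended points.

For uniform $\xi$, any vector $v$ and any unit vector $e$, Cauchy–Schwarz and the fourth-moment bound give $\mathbb E\langle v,\xi\rangle^2\langle e,\xi\rangle^2\le3\|v\|^2$. The original process does not depend on the fresh randomness, so
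$$
\mathbb E\Big[\sum_{s<t}\langle a_t,\psi(x_s,\xi_s)\rangle^2\ \Big|\ \mathcal G_m\Big]\le3\sum_{s<t}\|\Psi(x_s)a_t\|^2.
$$
On the event in the statement, Markov's inequality shows that the event of Lemma B.2 has conditional probability at least $5/8$. The event in the statement therefore has probability at most $4e^{-m/1024}$. ∎
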